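# Tight Limits for Online Assortment under Bertrand Competition with Identical Mixed Logit Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online assortment problem of Etesami [1]. A platform displays a subset of $n$ sellers with limited inventories to each of an unknown number of identical buyers, and the displayed sellers charge pure Nash equilibrium prices of a one-shot Bertrand game. For multinomial logit buyers, a constant competitive ratio is achievable without knowing the inventories. We determine what remains of this guarantee when the buyers are still identical but follow a finite mixture of logits with arbitrary qualities, assuming that every assortment has a pure equilibrium. With private inventories and $n\ge3$, the optimal worst-case ratio lies between $1/(2^n-1)$ and $4/2^n$, so displaying a uniformly random assortment is optimal up to a factor of four. This example uses exponentially many buyer types, but $O(n)$ types already force an exponentially small ratio. With public inventories and no limit on running time, the optimal ratio is $\Theta(1/n)$, and three types suffice for the impossibility result. Even two types, one of them arbitrarily rare, rule out a constant ratio. Large qualities are necessary for all of these examples.

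## I. Introduction

An online marketplace usually chooses which sellers a customer sees and leaves the prices to the sellers. The display then determines who competes with whom, what they charge, and how quickly they run out of stock. Etesami [1] modeled this as an online assortment problem and gave a $0.057$-competitive algorithm for identical multinomial logit (MNL) buyers. The algorithm knows neither the number of buyers nor the inventories, and the qualities of the items are unrestricted.

The same paper shows that no constant ratio is possible when an adversary chooses a different buyer in each period. As a possible way around this obstacle, it mentions identical buyers with more general choice models [1, Section V]. We examine that extension for the standard generalization of MNL, in which every buyer independently draws an unobserved type from one known distribution.

The new phenomenon is that a weak competitor can change a seller's rate of sales by a large factor while barely changing its revenue per buyer. For intuition, ignore the logit noise, and suppose that every buyer would pay $1$ for an item and one buyer in a hundred would pay $99$. A seller displayed alone charges $1$. If a rival takes away two percent of the low-value buyers, the seller switches to $99$, and its stock lasts a hundred times longer. The rival's inventory is thus a resource that the platform spends to keep the first seller's price high. We show that this effect destroys the constant guarantee, and we find the exact order of the loss.

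### A. Related Work

The closest work is [1], which builds on the single-buyer model of Zheng and Srikant [2]. We are not aware of an earlier impossibility result for identical buyers in this model. With fixed prices and substitutable demand, the greedy algorithm is $1/2$-competitive without knowing the inventories, even for adversarial buyers [3]. Unknown budgets likewise cost only a constant factor in the Adwords problem [4]. In our setting they cost an exponential factor.

Balseiro, Kroer, and Kumar [5] show that an unknown horizon rules out a constant ratio in general resource allocation, even with identical requests. Their reward function is chosen freely, and their bound is in terms of the range of possible horizons. The averaging over nested horizons in our Lemma 5 follows the pattern of such arguments [5], [6]. What is new here is that the trade-off arises from price equilibria with two or three types, and that the equilibrium conditions also yield a matching algorithm.

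It is known that competition can raise prices [7] and that low-end sellers can help high-end ones [8]. Making a seller indifferent among several prices is the idea behind the extremal markets of Bergemann, Brooks, and Morris [9], and we use a logit version of it. The role of market shares below one half in the existence of mixed logit equilibria was identified in [10].

### B. Contributions and Organization

Section II states the model. Section III collects facts about best responses and shows that bounded qualities allow a constant ratio. Section IV proves that a broad family of price patterns can be realized by unique equilibria, and deduces that the optimal ratio with private inventories is $\Theta(2^{-n})$. Section V gives a $1/(40n)$-competitive algorithm for public inventories, which need not run in polynomial time. It then proves impossibility bounds of $O(1/n)$ with three types and $O(\log\log n/\log n)$ with two types. Section VI concludes, and Appendix I contains the deferred proofs.

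## II. Problem Formulation

### A. Equilibrium Prices, Demands, and Revenues

A *market* has sellers $[n]$, finitely many buyer types $k$ with probabilities $w_k>0$, and qualities $\theta_{ik}\in\mathbb R\cup\{-\infty\}$. Seller $i$ is *visible* to type $k$ if $\theta_{ik}$ is finite, and every seller is visible to some type.

Each buyer independently draws a type $k$ and standard Gumbel variables $\zeta_0,\dots,\zeta_n$, none of which is observed. The buyer values item $i$ at $v_i=\theta_{ik}+\zeta_i-\zeta_0$ and buys the displayed item with the largest surplus $v_i-p_i$, provided that it is positive. Given an assortment $S\subseteq[n]$ and prices $p$, the share of seller $i\in S$ in type $k$ and its total demand are

$$
q_{ik}(p)=\frac{e^{\theta_{ik}-p_i}}{1+\sum_{j\in S}e^{\theta_{jk}-p_j}},\qquad D_i(p)=\sum_k w_kq_{ik}(p).
$$

In the Bertrand game on $S$, seller $i$ chooses $p_i\ge0$ and receives $p_iD_i(p)$. A market is *admissible* if every nonempty assortment has a pure Nash equilibrium. We fix one equilibrium for each $S$ and denote its prices, demands, and revenues by $p_i(S)$, $q_i(S)$, and $R_i(S)=p_i(S)q_i(S)$. We set $q_i(S)=0$ for $i\notin S$ and $R(S)=\sum_{i\in S}R_i(S)$. As in [1], prices do not depend on time or inventories. A market with one type is the model of [1].

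Multiplying all $w_k$ by a constant rescales demands and revenues and leaves the equilibria unchanged. We therefore build our examples with arbitrary positive weights and normalize at the end. We write $\sigma(x)=1/(1+e^{-x})$.

### B. The Platform's Online Problem

Seller $i$ has inventory $c_i\in\mathbb Z_{\ge0}$, and $m$ buyers arrive one at a time. The platform shows each buyer a set of sellers that still have stock. An online algorithm may randomize. It knows the market, sees all purchases, and sees which sellers have sold out, but it does not know $m$. With *public inventories* it also knows $c$. With *private inventories*, which is the setting of [1], it does not.

Let $\mathrm{OPT}$ be the largest expected revenue of a clairvoyant algorithm, which knows $m$ and $c$ but not the buyers' future choices.

**Definition 1.** An algorithm is *$\alpha$-competitive* on a market if its expected revenue is at least $\alpha\,\mathrm{OPT}$ for all $m$ and $c$. We let $\alpha_{\rm priv}(n)$ and $\alpha_{\rm pub}(n)$ be the suprema of those $\alpha$ for which every admissible market with $n$ sellers has an $\alpha$-competitive algorithm with private and public inventories, respectively.

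For any algorithm, let $y(S)$ be the expected number of times it displays $S$. Its expected revenue is $\sum_SR(S)y(S)$, and

$$
\sum_Sy(S)\le m,\qquad \sum_Sq_i(S)y(S)\le c_i\quad\text{for all } i. \tag{1}
$$

The linear programming benchmark of [1] is at least $\mathrm{OPT}$, so our impossibility results also hold against it.

## III. Preliminary Results

The proofs for this section are in Appendix I.

**Lemma 1.** Every best response $p_i$ satisfies $p_i>1$, and $q_{ik}\ge1-1/p_i$ for some type $k$. If seller $i$ is visible to only one type, or if $\theta_{ik}\le0$ for all $k$, then $\partial^2\ln(p_iD_i)/\partial p_i^2\le-1/p_i^2$ for all $p_i>0$.

We use two facts about a single type of weight one [2, Section 3]. First, the equilibrium is unique, and its no-purchase probability $q_0(S)$ solves

$$
\sum_{i\in S}V\big(q_0(S)e^{\theta_i-1}\big)=1-q_0(S), \tag{2}
$$

where $V:(0,\infty)\to(0,1)$ is the increasing bijection inverse to $v\mapsto ve^{v/(1-v)}$. In particular, $q_0(S)$ decreases as $S$ grows. Second, call $a_i=e^{\theta_i-1}$ the *attraction* of seller $i$, and let $A=\sum_{j\in S\setminus\{i\}}e^{\theta_j-p_j}$. Then a best response earns

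$$
W\!\left(\frac{a_i}{1+A}\right), \tag{3}
$$

where $W(x)=x-x^2+O(x^3)$ is the Lambert function.

The next result adapts the usual analysis of greedy algorithms [3]. It shows that any example with a small ratio must have large qualities.

**Proposition 1.** In an admissible market with all $\theta_{ik}\le\theta$, where $\theta\ge2$, displaying all available sellers is $1/(2\theta+1)$-competitive.

## IV. The Competitive Ratio with Private Inventories

We first show that a seller's equilibrium price can be programmed as a function of which earlier-numbered sellers are displayed, while its revenue per buyer stays almost constant.

**Lemma 2.** For each $i\in[n]$, let $r_i>0$, let $X_i\subset(0,\infty)$ be finite and nonempty, and let $J_i\subseteq[i-1]$. Consider real scores

$$
\phi_i(x,S)=a_{i0}(x)+\sum_{j\in J_i}a_{ij}(x)\mathbf 1\{j\notin S\},\qquad x\in X_i,
$$

and suppose that $\phi_i(\cdot,S)$ has a unique maximizer $x_i(S)$ whenever $i\in S$. For every $\varepsilon>0$, there are $\Lambda,\kappa>0$ and a market with $\sum_i|X_i|(|J_i|+2)$ types in which every assortment has exactly one pure equilibrium, and

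$$
\frac{p_i(S)}{\Lambda x_i(S)}\in[1-\varepsilon,1+\varepsilon],\qquad \frac{q_i(S)\,x_i(S)}{\kappa r_i}\in[1-\varepsilon,1+\varepsilon]\qquad(i\in S).
$$

*Proof.* Let $\bar x$ be the largest element of $\bigcup_iX_i$. Choose $\rho>0$ so that $3\rho$ is smaller than every element of this set and every gap between its elements. In Steps 1 and 2, limits are taken as $\Lambda\to\infty$.

**Step 1: Making each seller indifferent.** Fix $i$ and write $X_i=\{x_1<\dots<x_d\}$. Put $Y_k^\circ=r_i/x_k$. Let $\mathcal Y$ be a closed cube centered at $Y^\circ$, small enough that $Y_1>\dots>Y_d>Y_{d+1}:=0$ throughout it. For $Y\in\mathcal Y$, create $d$ types to which only seller $i$ is visible, with weights $Y_k-Y_{k+1}$ and qualities $\Lambda x_k$. They yield revenue

$$
u_i(p)=p\sum_{k=1}^d(Y_k-Y_{k+1})\,\sigma(\Lambda x_k-p).
$$

Let $E_k=[\Lambda(x_k-\rho),\Lambda x_k]$. The second derivative of $p\,\sigma(\Lambda x_l-p)$ is $\sigma(1-\sigma)(p(1-2\sigma)-2)$. On $E_k$, this is negative for $l>k$, at most $-\frac12e^{-\Lambda\rho}$ for $l=k$, and at most $\Lambda\bar xe^{-2\Lambda\rho}$ for $l<k$. Hence $u_i''<0$ on $E_k$ for large $\Lambda$.

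On $E_k$ we have $u_i(p)\le p(Y_k+o(1))$, and $u_i(\Lambda x_k-\sqrt\Lambda)=\Lambda x_k(Y_k+o(1))$. The continuous functions $H_k(Y)=\max_{E_k}u_i/(\Lambda x_k)$ therefore converge to $Y_k$ uniformly on $\mathcal Y$. For large $\Lambda$, the map $Y\mapsto Y^\circ+Y-H(Y)$ sends $\mathcal Y$ into itself, so it has a fixed point by Brouwer's theorem. We use this fixed point. Then $Y\to Y^\circ$, and $\max_{E_k}u_i=\Lambda r_i$ for every $k$.

Outside the interiors of the intervals $E_k$,

$$
\frac{u_i(p)}{\Lambda}\le o(1)+\begin{cases}(x_1-\rho)Y_1,&p\le\Lambda(x_1-\rho),\\ x_k(Y_k+Y_{k+1})/2,&\Lambda x_k\le p\le\Lambda x_k+\sqrt\Lambda,\\ (x_{k+1}-\rho)Y_{k+1},&\Lambda x_k+\sqrt\Lambda\le p\le\Lambda(x_{k+1}-\rho),\\ 0,&p\ge\Lambda x_d+\sqrt\Lambda.\end{cases}
$$

Each bound has a limit below $r_i$. Thus $u_i$ has exactly $d$ maximizers $P_i(x_k)\in E_k$, which we call *peaks*. The bound $u_i(p)\le p(Y_k+o(1))$ gives $P_i(x_k)/\Lambda\to x_k$. The demand at this peak is $\Lambda r_i/P_i(x_k)\to r_i/x_k$.

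**Step 2: Breaking the ties.** Fix $j\in J_i\cup\{0\}$. Adding a constant to the function $a_{ij}$ does not change $x_i(S)$. We may therefore assume that $Z_k=a_{ij}(x_k)/x_k$ satisfies $Z_1>\dots>Z_d>Z_{d+1}:=0$.

For a parameter $\eta>0$, create $d$ more types with weights $\eta^i(Z_k-Z_{k+1})$. In the $k$th of them, seller $i$ has quality $\Lambda(x_k+\rho)$, seller $j$ has quality $3\Lambda\bar x$ if $j\ne0$, and nobody else is visible. Let $\eta^i\psi_i(p)$ be the revenue of seller $i$ from these types, summed over $j\in J_i\cup\{0\}$. The function $\psi_i$ depends on $S$ but not on $\eta$.

Suppose that every displayed seller is at a peak, with $p_i=P_i(x_l)$. If $j\in S$, the share of $i$ in each type created for $j$ is at most $e^{-\Lambda(\bar x-\rho)}$. Otherwise, its share in the $k$th type tends to $\mathbf 1\{k\ge l\}$. Consequently,

$$
\psi_i(p)/\Lambda\to\phi_i(x_l,S).
$$

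Now fix $\Lambda$ so large that the prices and demands at the peaks have relative error below $\varepsilon/2$, and that $P_i(x_i(S))$ is the unique best peak for $\psi_i$ whenever the other sellers in $S$ are at peaks. We call it the *target* peak.

**Step 3: The equilibrium.** Seller $i$ is visible to no other types except some created for sellers with larger indices. The revenue from any one type is bounded, so the payoff of $i$ is

$$
u_i(p_i)+\eta^i\psi_i(p)+O(\eta^{i+1}), \tag{4}
$$

uniformly over all prices, and $\psi_i$ is bounded.

Surround the peaks by small disjoint closed intervals. By continuity, these can be chosen so that, for some $\gamma>0$:

- on the intervals, $u_i''\le-\gamma$ and the relative errors are at most $3\varepsilon/4$;
- outside the intervals, $u_i\le\Lambda r_i-\gamma$;
- if all prices lie in the intervals, moving $p_i$ from a non-target interval to the target peak raises $\psi_i$ by at least $\gamma$.

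For small $\eta$, (4) shows that every best response lies in one of the intervals. If the other prices also lie in the intervals, the best response must be in the target interval. Indeed, a move from another interval to the target peak does not lower $u_i$, and so it gains at least $\gamma\eta^i-O(\eta^{i+1})>0$.

Thus every equilibrium lies in the product $Q$ of the target intervals, and best responses map $Q$ into itself. On $Q$, the second derivative of a payoff in the seller's own price is at most $-\gamma/2$, and the mixed derivatives are $O(\eta)$. The best-response map is therefore a contraction for small $\eta$, and its fixed point is the only equilibrium. The types of Step 2 change the demands by $O(\eta)$, and normalizing the weights gives the factor $\kappa$. ∎

We use this lemma to hide one good assortment in the inventory vector. Displaying any other profitable assortment quickly exhausts a seller that the good one needs.

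**Theorem 1.**

(i) On every admissible market, choosing a nonempty assortment uniformly at random and displaying it for as long as possible is $1/(2^n-1)$-competitive.

(ii) Let $s,h\ge1$ be integers, $n=h(s+2)$, and $\varepsilon>0$. There is a market with $n$ sellers, $O(2^sn)$ types, and a unique pure equilibrium for each assortment, on which no algorithm with private inventories is $(2^{-sh}+\varepsilon)$-competitive. This holds even if the algorithm knows $m$.

In particular, $1/(2^n-1)\le\alpha_{\rm priv}(n)\le4/2^n$ for all $n\ge3$.

*Proof.* For each $S$, draw in advance an infinite list of independent buyer responses to $S$. The $j$th display of $S$ uses the $j$th entry of its list.

For (i), no algorithm can display $S$ more often than the algorithm that displays only $S$ for as long as possible. Hence $\mathrm{OPT}$ is at most the sum of the revenues of these $2^n-1$ algorithms.

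**The market for (ii).** Form $h$ groups. Group $g$ has $s$ *selectors* and two *guards*, $g^+$ and $g^-$. Number the selectors first, and let seller $n$ be the guard $h^-$. Index the subsets of each group's selectors by $x\in[2^s]$. Let $\mathrm{dist}_g(x,S)$ be the Hamming distance between subset $x$ and the set of selectors of group $g$ in $S$. It is affine in the indicators $\mathbf 1\{j\notin S\}$.

Fix an integer $M\ge3$, and choose the data of Lemma 2 as follows.

- Each selector has $X_i=\{1\}$ and $J_i=\emptyset$.
- Guard $g^+$ gives the price $M^x$ the score $-\mathrm{dist}_g(x,S)$.
- Guard $g^-$ gives the price $M^{2^s+1-x}$ the score $-\mathrm{dist}_g(x,S)$.
- For seller $n$, we subtract from these scores the number of other guards missing from $S$, and we add the price $1$ with score $-1/2$.

Set $r_n=1$ and $r_i=1/(nM)$ for $i<n$. Apply Lemma 2 with accuracy $1/M$, which uses $O(2^sn)$ types. Whenever seller $n$ is displayed, its revenue is between $(1-1/M)^2\Lambda\kappa$ and $(1+1/M)^2\Lambda\kappa$. The other sellers together earn at most $(1+1/M)^2\Lambda\kappa/M$ per buyer.

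Call an assortment *complete* if it contains all the guards. There are $2^{sh}$ complete assortments. We claim that if $S^*$ is complete, $n\in S$, and $S\ne S^*$, then

$$
q_i(S)\ge\frac M2\,q_i(S^*)\quad\text{for some guard }i\in S. \tag{5}
$$

It suffices to find a guard with $x_i(S)\le x_i(S^*)/M$. If $S$ is incomplete, seller $n$ works. Otherwise, the selector indices of $S$ and $S^*$ differ in some group $g$. Then $g^+$ works if $S$ has the smaller index, and $g^-$ works if it has the larger one.

**The inventories.** Let $m$ be a large multiple of $M$, and put $\lambda=8m/M$. Run the given algorithm for $m$ periods in a fictitious world where nobody sells out. Let $\hat S$ be the first assortment containing $n$ to be displayed $\lambda$ times, if there is one. Some complete $S^*$ satisfies $\mathbb P(\hat S=S^*)\le2^{-sh}$.

Give every selector $m$ units, and give every guard $c_i=\lceil2mq_i(S^*)\rceil$ units. For large $m$ we have $c_i\le3mq_i(S^*)$. By the law of large numbers, $S^*$ can be shown to all $m$ buyers with probability $1-o(1)$, so

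$$
\mathrm{OPT}\ge(1-o(1))(1-1/M)^2\Lambda\kappa m.
$$

Here and below, $o(1)$ refers to $m\to\infty$ and is uniform over algorithms.

**The algorithm's revenue.** By (1) and (5),

$$
\sum_{S\ni n,\ S\ne S^*}y(S)\le\sum_{\text{guards }i}\frac{2c_i}{Mq_i(S^*)}\le\frac{6nm}{M}.
$$

Let $\mathcal E$ be the event that, for each $S\ne S^*$ containing $n$, the first $\lambda$ responses to $S$ suffice to exhaust a guard. The guard in (5) receives at least $4mq_i(S^*)$ of these purchases in expectation. Hence $\mathbb P(\mathcal E)=1-o(1)$.

Suppose that $\mathcal E$ holds and the real run displays $S^*$ at least $\lambda$ times. No guard has sold out before the $\lambda$th display, so the real and fictitious runs agree until then. By $\mathcal E$, no other assortment containing $n$ has yet been displayed $\lambda$ times. Thus $\hat S=S^*$. It follows that $y(S^*)\le\lambda+m(2^{-sh}+o(1))$.

Altogether, the algorithm's revenue divided by $\mathrm{OPT}$ is at most

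$$
\Big(\frac{M+1}{M-1}\Big)^2\Big(2^{-sh}+\frac{6n+9}{M}\Big)+o(1).
$$

Choosing $M$ and then $m$ large proves (ii). The final assertion follows from $h=1$ and $s=n-2$. ∎

**Remark 1.** Taking $s=1$ gives the bound $2^{-n/3}+\varepsilon$ with $O(n)$ types. Taking $s=\lceil\log_2h\rceil$ gives $2^{-(1-o(1))n}$ with $O(n^2)$ types.

## V. The Competitive Ratio with Public Inventories

When inventories are known, the platform only has to guess how fast to earn. We show that the equilibrium conditions leave only $O(n)$ rates worth considering.

Let $r_i=R(\{i\})=\max_pp\,\mathbb P(v_i>p)$ be the monopoly revenue of seller $i$, and let $q_i^\circ=q_i(\{i\})$. For $\ell\in\mathbb Z$, put $\mathcal S_\ell=\{S:2^\ell\le R(S)<2^{\ell+1}\}$.

**Definition 2.** A scale $\ell$ is *active* if $\sum_{i:\,r_i\le2^{\ell+3}}r_i\ge2^\ell$.

Every singleton lies in $\mathcal S_\ell$ for an active $\ell$. The number of active scales is at most

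$$
\sum_{i=1}^n\ \sum_{\ell:\,2^\ell\ge r_i/8}\min\{1,r_i2^{-\ell}\}\le n(3+2)=5n. \tag{6}
$$

Let $T_\ell(c)$ be the largest expected number of buyers who can be shown assortments from $\mathcal S_\ell$, starting from inventories $c$ and with no limit on the horizon. Every nonempty assortment makes a sale with positive probability. This is therefore a finite dynamic program with a finite value and an optimal stationary policy. Its value is nondecreasing in $c$.

> **Algorithm 1.** Choose an active scale $\ell$ uniformly at random. Follow an optimal policy for $T_\ell$ until the buyers stop arriving or no assortment in $\mathcal S_\ell$ is available.

The next lemma shows that an assortment at an inactive scale is dominated by a mixture of singletons.

**Lemma 3.** If $S\in\mathcal S_\ell$ and $\ell$ is inactive, there are numbers $t_j\ge0$, $j\in S$, such that $\sum_jt_j\le1$, $t_jq_j^\circ\le q_j(S)$ for all $j$, and $\sum_jt_jr_j\ge R(S)$.

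*Proof.* Let $B=\{j\in S:r_j>2^{\ell+3}\}$. Since $R_j(S)\le r_j$ and $\sum_{j\in S\setminus B}r_j<2^\ell\le R(S)$, the set $B$ is nonempty. Choose $i\in B$ with the largest $q_i^\circ$, and let $p^\circ=r_i/q_i^\circ$ be its monopoly price.

For $j\in S$, let $\xi_j$ be the probability that a buyer has $v_i>p^\circ$ and, at the equilibrium of $S$, buys from $j$ with surplus at least $p^\circ/2$. Every other buyer with $v_i>p^\circ$ would buy from $i$ if it deviated to the price $p^\circ/2$. The equilibrium condition gives

$$
\frac{p^\circ}{2}\Big(q_i^\circ-\sum_{j\in S}\xi_j\Big)\le R_i(S)<2^{\ell+1}.
$$

The buyers counted by $\xi_j$ have $v_j\ge p^\circ/2$, so $\xi_jp^\circ/2\le r_j$. Using this for $j\notin B$, we obtain

$$
\frac{p^\circ}{2}\Big(q_i^\circ-\sum_{j\in B}\xi_j\Big)<3\cdot2^\ell<\frac38\,p^\circ q_i^\circ .
$$

Hence $\sum_{j\in B}q_j(S)\ge\sum_{j\in B}\xi_j>q_i^\circ/4$. Choose $t_j\in[0,q_j(S)/q_i^\circ]$ for $j\in B$ with sum $1/4$, and set the other $t_j$ to zero. The choice of $i$ gives $t_jq_j^\circ\le q_j(S)$. Finally, $\sum_jt_jr_j>2^{\ell+1}>R(S)$. ∎

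**Theorem 2.** With public inventories, Algorithm 1 is $1/(40n)$-competitive on every admissible market.

*Proof.* Write $T_\ell=T_\ell(c)$, and let $y$ describe an optimal clairvoyant algorithm. Consider the number of displays from $\mathcal S_\ell$ so far, plus the value of $T_\ell(\cdot)$ at the current inventories. This is a supermartingale: the Bellman inequality covers displays from $\mathcal S_\ell$, and monotonicity covers the others. Thus

$$
\sum_{S\in\mathcal S_\ell}y(S)\le\min\{m,T_\ell\}.
$$

Apply Lemma 3 to the assortments at inactive scales, and sum with weights $y(S)$. By (1), their revenue is at most $\sum_j\bar t_jr_j$, for some $\bar t_j\ge0$ with $\sum_j\bar t_j\le m$ and $\bar t_j\le c_j/q_j^\circ$. Displaying the singletons of $\mathcal S_\ell$ one after another shows that $\sum_{\{j\}\in\mathcal S_\ell}c_j/q_j^\circ\le T_\ell$. Hence $\sum_{\{j\}\in\mathcal S_\ell}\bar t_j\le\min\{m,T_\ell\}$ as well. Combining the two contributions,

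$$
\mathrm{OPT}\le4\sum_{\ell\text{ active}}2^\ell\min\{m,T_\ell\}. \tag{7}
$$

Let $\tau$ be the duration of the optimal policy for scale $\ell$, and let $\mu=\mathbb E\min\{\tau,m\}$. By monotonicity, the expected remaining duration never exceeds $T_\ell$. This is the "new better than used in expectation" property of reliability theory. It gives

$$
T_\ell-\mu=\mathbb E(\tau-m)^+\le\mathbb P(\tau\ge m)\,T_\ell\le\frac{\mu T_\ell}{m}.
$$

Therefore $\mu\ge mT_\ell/(m+T_\ell)\ge\frac12\min\{m,T_\ell\}$. Having chosen $\ell$, the algorithm earns at least $2^\ell\mu$ in expectation. The theorem follows from (6) and (7). ∎

### A. Impossibility Results with Two and Three Types

Our examples add one rare, high-value type to a *base market* in which each seller is visible to only one type or has no positive quality. Let $f_i$ be the base payoff of seller $i$, and let $b=2+e^{\bar\theta}$, where $\bar\theta$ is the largest base quality. Let $I_i$ be the closure of the set of base best responses of $i$, over all assortments and all prices of the others. Lemma 1 gives $I_i\subseteq[1,b-1]$.

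Choose numbers $z_i\ge0$ whose positive values are distinct. Add a type $H$ of weight $w$, with $\theta_{iH}=z_i/w$ if $z_i>0$ and $\theta_{iH}=-\infty$ otherwise.

**Definition 3.** The *leader* of $S$ is the seller $j\in S$ with the largest positive $z_j$, if there is one. With an empty maximum read as zero, put

$$
\Delta(S)=z_j-\max_{i\in S\setminus\{j\}}z_i,\qquad F(S)=\Big\{\max_{p_j}f_j(p_j,p_{-j}):p_i\in I_i\text{ for }i\in S\setminus\{j\}\Big\}.
$$

We call $S$ *high* if $\Delta(S)>\max F(S)$. We call it *low* if $\Delta(S)<\min F(S)$ or it has no leader.

For small $w$, the leader can earn about $\Delta(S)$ from the rare type alone, and it compares this with its base revenue. The following lemma, proved in Appendix I, makes this precise.

**Lemma 4.** Suppose that every assortment is low or high. For all sufficiently small $w$, the market is admissible, and in every pure equilibrium only the leader of a high assortment can charge more than $b$. Moreover, let $S$ be high with leader $j$. Along any sequence of its equilibria with $w\to0$, we have $wp_j\to\Delta(S)$ and $D_j/w\to1$, and every limit point of $p_{-j}$ is a base equilibrium of $S\setminus\{j\}$.

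Next we describe when an unknown horizon is costly. The sellers consist of *main* sellers $1,\dots,N$, where $N\ge2$, some *helpers*, and possibly some *blockers*. Keeping main seller $j$ at a high price earns about $\pi_j$ per buyer and consumes about $d_j$ units of helper inventory.

**Lemma 5.** Suppose that every assortment is low or high, and that positive numbers with $\pi_{j+1}=\pi_j/N$ and $d_{j+1}=d_j/N^2$ satisfy the following conditions.

1. Every high assortment $S$ is led by a main seller $j$, contains no other main seller, and has $\pi_j/2<\Delta(S)<2\pi_j$. In every base equilibrium of $S\setminus\{j\}$, the helpers' total demand exceeds $d_j/2$.
2. For each $j$, the helpers can be partitioned into groups of a common size $k_j$. Each group is the helper set of a high assortment $S$ led by $j$, and each of its members has demand below $2d_j/k_j$ in every base equilibrium of $S\setminus\{j\}$.
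3. We have $\pi_1/d_1\ge3bN$, and the base types to which blockers are visible have total weight below $\pi_N/(3bN)$.

Then, for all sufficiently small $w$ and every selection of equilibria, no algorithm with public inventories has a competitive ratio above $99/N$.

*Proof.* By Lemma 4, for small $w$ the strict bounds in conditions 1 and 2 hold for the actual revenue of the leader and the actual demands of the helpers. The blockers together earn less than $\pi_N/(3N)$ per buyer. We normalize the weights and rescale $\pi_j$ and $d_j$ accordingly.

Let $C$ be a large multiple of the number of helpers, and divide $C$ units equally among them. Define

$$
m_j=\lfloor C/d_j\rfloor,\qquad U_j=C\pi_j/d_j=N^{j-1}U_1.
$$

Condition 3 gives $U_1\ge3bNC$. Give each blocker $m_N$ units. Give main seller $j$ an inventory of $\lceil m_j\bar q_j\rceil$, where $\bar q_j=O(w)$ is its largest demand as the leader of a high assortment. For $w$ small and then $C$ large, the main sellers hold at most $C$ units in total.

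At horizon $m_j$, a clairvoyant algorithm can cycle through the assortments of condition 2 for $\lfloor m_j/4\rfloor$ periods. Each seller then uses at most a fraction $1/2+o(1)$ of its inventory in expectation, as $C\to\infty$. By the law of large numbers, $\mathrm{OPT}\ge(1-o(1))U_j/8\ge U_j/9$.

Now run any online algorithm to horizon $m_N$. Its run at horizon $m_j$ is a prefix of this run. Let $y_l$ be the expected number of displays of high assortments led by $l$, and put $\beta_l=y_ld_l/(2C)$. The helpers' inventory constraints give $\sum_l\beta_l\le1$. The expected revenue $\mathrm{ALG}_j$ up to time $m_j$ has three parts.

- Leaders $l\le j$ of high assortments earn at most $2\pi_ly_l=4\beta_lU_l$ each.
- Leaders $l>j$ of high assortments together earn at most $2\pi_jm_j/N\le2U_j/N$.
- All other sales are at prices at most $b$. They bring at most $bC$ from the helpers, $bC$ from the main sellers, and $m_j\pi_N/(3N)$ from the blockers. The sum is at most $U_j/N$.

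Therefore

$$
\sum_{j=1}^N\frac{\mathrm{ALG}_j}{U_j}\le3+4\sum_{l}\beta_l\sum_{j\ge l}N^{l-j}\le11.
$$

For some $j$, we have $\mathrm{ALG}_j\le11U_j/N\le(99/N)\,\mathrm{OPT}$. ∎

**Theorem 3.** Let $N\ge2$. In each of the following cases there is an admissible market on which, for every selection of equilibria, no algorithm with public inventories has a competitive ratio above $99/N$:

(i) two types, one of arbitrarily small probability, and $n=N+N^{2N-2}$ sellers;

(ii) three types and $n\in\{2N+1,2N+2\}$ sellers.

In particular, $1/(40n)\le\alpha_{\rm pub}(n)\le198/(n-2)$ for all $n\ge5$.

*Proof.* We verify the conditions of Lemma 5 for a small parameter $\delta>0$, which is fixed before $w$. Implicit constants may depend on $N$. In both examples, helpers have $z_i=0$. Main sellers and helpers have attractions $O(\delta)$, so Lemma 1 gives $I_i\subseteq[1,1+O(\delta)]$ for them.

**Case (i).** The base market has one type, of weight one. Put $k_j=N^{2N-2j}$. There are $k_1$ helpers, each with attraction $\delta$, and no blockers. Main seller $j$ has attraction $a_j=9\delta N^{2N-j}$ and

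$$
z_j=a_j\big(1-a_j-(k_j-\tfrac12)\delta\big).
$$

An assortment with no main seller is low. Suppose that it has at least two, and let $j$ be its leader. Then $\Delta(S)\le a_j-a_N+O(\delta^2)$, while by (3) every element of $F(S)$ is $a_j+O(\delta^2)$. So it is low as well.

If $S$ consists of main seller $j$ and $k$ helpers, then by (3) every element of $F(S)$ equals

$$
a_j(1-a_j-k\delta)+O(\delta^3)=\Delta(S)-a_j\delta\big(k-k_j+\tfrac12\big)+O(\delta^3).
$$

Thus $S$ is high if $k\ge k_j$ and low otherwise. In a base equilibrium among helpers, each has demand $\delta+O(\delta^2)$. Lemma 5 therefore applies with $\pi_j=a_j$ and $d_j=k_j\delta$, since $k_j$ divides $k_1$, $b\le3$, and $\pi_1/d_1=9N$.

**Case (ii).** We replace the many helpers by a single helper whose sales can be slowed by blockers. The base market has a type $L$ of weight one and a type $G$ of weight $\delta^2$.

- Main seller $j$ is visible only to $L$, with attraction $a_j=\delta N^{-j}$.
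- The helper has attraction $\delta^4$ in $L$ and $\delta$ in $G$.
- There are $n-N-1\ge N$ blockers $g_1,g_2,\dots$, visible only to $G$.

Choose the blockers' qualities, independently of $\delta$, so that the MNL game among $g_1,\dots,g_l$ has no-purchase probability $N^{-2l}$. This can be done inductively. Substituting $N^{-2l}$ into (2) for the first $l-1$ blockers leaves a deficit in $(0,1)$, and a suitable quality for $g_l$ fills it.

Let $\nu=a_N\delta^4/(N+1)$, and set

$$
z_{g_l}=l\nu,\qquad z_j=W(a_j)-a_j\delta^4+(j+\tfrac12)\nu<W(a_j).
$$

Assortments with two or more main sellers are low, as in case (i). An assortment with no main seller either has no leader or is led by a blocker. In the latter case $\Delta(S)=O(\delta^5)$ and $\min F(S)=\Omega(\delta^2)$, so it is also low.

Suppose that $j$ is the only main seller in $S$. Let $l$ be the largest index of a displayed blocker, or zero if there is none, so that $\Delta(S)=z_j-l\nu$. If the helper is absent, then $F(S)=\{W(a_j)\}$ and $S$ is low. If the helper is present, then by (3) every element of $F(S)$ equals

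$$
W(a_j)-a_j\delta^4+O(\delta^6)=\Delta(S)-\big(j-l+\tfrac12\big)\nu+O(\delta^6).
$$

Since $\nu$ has order $\delta^5$, the assortment is high if $l\le j$ and low otherwise.

A high assortment therefore consists of a main seller $j$, the helper, and a set $T\subseteq\{g_1,\dots,g_j\}$. Consider base equilibria among the helper and $T$ as $\delta\to0$. The helper's price tends to $1$ and its attraction vanishes. The blockers' prices are bounded, so they converge to the unique MNL equilibrium of $T$. The helper's demand is thus $\delta^3(q_0(T)+o(1))$, where $q_0(\emptyset)=1$. We have $q_0(T)\ge N^{-2j}$, with equality for $T=\{g_1,\dots,g_j\}$.

Conditions 1 and 2 follow with $\pi_j=a_j$, $d_j=\delta^3N^{-2j}$, and $k_j=1$. Condition 3 holds for small $\delta$, because $b$ stays bounded, $\pi_1/d_1=N/\delta^2$, and type $G$ has weight $\delta^2=o(\pi_N)$.

The final assertion follows from Theorem 2 and case (ii) with $N=\lfloor(n-1)/2\rfloor$. ∎

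**Remark 2.** Adding helpers with zero inventory extends case (i) to all large $n$, with the bound $O(\log\log n/\log n)$. At every price vector, the choice distribution in that example is within total variation distance $w$ of an MNL distribution. The constant guarantee of [1] can therefore fail under an arbitrarily small perturbation of the choice probabilities.

## VI. Conclusions

Identical buyers alone do not give a constant competitive ratio under Bertrand competition. A constant ratio holds for one logit type [1] and fails for two. Over all admissible mixtures, the optimal ratio is $\Theta(1/n)$ with public inventories and $\Theta(2^{-n})$ with private ones, so inventory information is worth an exponential factor in the worst case.

The examples use large qualities and sellers who are nearly indifferent between very different prices. Proposition 1 shows that large qualities are unavoidable, but we have not determined the optimal dependence on the quality bound. The exact order for two types also remains open, as does the order for private inventories with any fixed number of types greater than one.

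## Appendix I: Omitted Proofs

**Proof of Lemma 1.** The payoff is positive for $p_i>0$ and vanishes at $0$ and at infinity, so best responses exist and are critical points. Let $\langle\cdot\rangle$ denote the average over types with weights proportional to $w_kq_{ik}$. Since $\partial q_{ik}/\partial p_i=-q_{ik}(1-q_{ik})$,

$$
\frac{\partial\ln D_i}{\partial p_i}=-1+\langle q_{ik}\rangle,\qquad \frac{\partial^2\ln D_i}{\partial p_i^2}=-\langle q_{ik}\rangle+2\langle q_{ik}^2\rangle-\langle q_{ik}\rangle^2 .
$$

At a critical point, $1-1/p_i=\langle q_{ik}\rangle>0$, which proves the first claim. The second expression is nonpositive if $i$ is visible to one type. It is also nonpositive if all shares are at most $1/2$, which holds when all $\theta_{ik}\le0$. ∎

**Proof of Proposition 1.** Lemma 1 and $q_{ik}\le\sigma(\theta-p_i)$ give $p_i-1\le e^{\theta-p_i}$. Thus all equilibrium prices lie in $[1,\theta]$.

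Take assortments $A$ and $S$, and let $i\in A\cap S$. If $i$ deviates to $p_i(S)$ in the game on $A$, it sells to every buyer who buys from $i$ under $S$ and buys nothing under $A$. Hence

$$
R_i(S)\le R_i(A)+\theta\,\mathbb P(\text{the buyer chooses }i\text{ under }S\text{ and buys under }A).
$$

Summing, and using that prices are at least $1$, gives $\sum_{i\in A\cap S}R_i(S)\le(1+\theta)R(A)$.

Fix a sample path of the algorithm, with available sets $A_1,\dots,A_m$. By (1), the sellers that sell out on this path contribute to $\mathrm{OPT}$ at most $\theta$ times the revenue of the path. The other sellers belong to every $A_t$, so they contribute at most $(1+\theta)m\min_tR(A_t)\le(1+\theta)\sum_tR(A_t)$. Taking expectations completes the proof. ∎

**Proof of Lemma 4.** We use the Debreu–Glicksberg–Fan theorem [11, Theorem 1.2]: a game whose strategy sets are compact intervals, and whose payoffs are continuous and quasiconcave in each player's own strategy, has a pure equilibrium. If $S$ has no leader, this theorem on $[1,b]$ and Lemma 1 prove the claim.

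Now let $j$ be the leader, write $\Delta=\Delta(S)>0$, and let $g_i$ be the revenue of seller $i$ from type $H$. We make four observations as $w\to0$.

(a) A best response above $b$ requires $q_{iH}>1/2$. This follows from Lemma 1, because base shares are at most $1-1/(b-1)$.

(b) If $p_j\le b$, then $q_{iH}\le e^{b-\Delta/w}<1/2$ for every $i\ne j$, whatever its price.

(c) If $p_i$ maximizes $f_i+g_i$ over $[1,b]$, it is within $o(1)$ of the base best response to $p_{-i}$, uniformly in $p_{-i}$. Indeed, on this interval $g_i\le wb$, the function $f_i$ is bounded below by a positive constant, and $(\ln f_i)''\le-1/b^2$.

(d) Suppose that every $i\ne j$ has a price in $[1,b]$ within $o(1)$ of $I_i$. If $S$ is low, every best response of $j$ lies in $[1,b]$. If $S$ is high, every best response satisfies $wp_j\to\Delta$ and $q_{jH}\to1$.

To prove (d), note that $g_j(p)=wp\,\sigma(\gamma-p)$ with $\gamma=\Delta/w+O(1)$. Hence $\max g_j\to\Delta$, and $g_j(p)\to\Delta$ is possible only if $wp\to\Delta$ and $\sigma(\gamma-p)\to1$. Also, $g_j\le\sqrt w$ for $p\le w^{-1/2}$, and $f_j=o(1)$ for $p\ge w^{-1/2}$. Finally, $\max f_j$ is within $o(1)$ of the set $F(S)$.

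If $S$ is high, a best response therefore exceeds $w^{-1/2}$ and has $g_j\to\Delta$. If $S$ is low, it is at most $w^{-1/2}$ and maximizes $f_j$ up to an error of $\sqrt w$. By Lemma 1, it then exceeds $1$ and is within $o(1)$ of the base best response, which is at most $b-1$. This proves (d).

*Properties of equilibria.* Suppose that some $i\ne j$ charges more than $b$ in an equilibrium. By (a), $q_{iH}>1/2$, so $q_{jH}<1/2$. Then (a) gives $p_j\le b$, which contradicts (b). Thus all $i\ne j$ have prices in $[1,b]$, and (c) and (d) apply. In the high case, $D_j=wq_{jH}+O(e^{-p_j})=w(1+o(1))$. The leader's terms in the base shares vanish, so by (c) every limit point of $p_{-j}$ is a base equilibrium of $S\setminus\{j\}$.

*Existence.* Restrict every $i\ne j$ to $[1,b]$. Restrict $j$ to $[1,b]$ if $S$ is low, and to $[\Delta/(2w),2\Delta/w]$ if $S$ is high.

On $[1,b]$, the function $g_i$ and its first two derivatives in $p_i$ are $O(w)$, so the payoffs remain log-concave. On the high interval, the leader's payoff is $g_j(1+\chi)$, where $\chi=f_j/g_j$. The function $\chi$ and its first two derivatives are $O\big((e^{-p_j}+e^{-\gamma})/w\big)=o(w^2)$, while $(\ln g_j)''\le-w^2/(4\Delta^2)$. This payoff is therefore log-concave too, and the restricted game has a pure equilibrium.

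By (c) and (d), the leader's unrestricted best responses lie in its interval. Every $i\ne j$ has $q_{iH}<1/2$ at its current price, by (b) in the low case and by (d) in the high case. The same inequality holds at all higher prices, so by (a) its unrestricted best responses lie in $[1,b]$. The restricted equilibrium is thus an equilibrium of the full game. ∎
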